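# Optimal Competitive Estimation of a Cluster Center in a Federated Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated frequency estimation model of Setlur, Feldman and Talwar, each of the $n$ users in a cluster holds $m$ tokens from a vocabulary of size $d$. The user distributions are drawn from a Dirichlet law with concentration $\alpha$ around an unknown center. For estimating this center in KL divergence, they state a suboptimality gap of $\tilde O\big(\frac{\alpha+m}{\alpha+1}\min\{m^{-1/2},d/m\}\big)$ against the best estimator based on average counts. We give an estimator whose gap is smaller by a factor of $n$, provided that $n$ is at least polylogarithmic in $m$. A lower bound shows that the new rate is optimal up to logarithmic factors. The estimator does not use $\alpha$. The improvement follows from a more general guarantee: for any rule that labels a token by its vector of user counts, we compete with the best estimator based on the labels, at a cost proportional to the number of labels that occur. We also show that averaging local Good–Turing estimates, as in the earlier work, can leave a constant gap.

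## 1 Introduction

Personalized frequency estimation asks for an estimate of each user's token distribution when no user has enough data to learn it alone. Setlur, Feldman and Talwar [17] cluster the users, estimate a center for each cluster, and let each user finetune that center locally. Their central statistical guarantee, Theorem 4.3, concerns the second step. It compares an average of local Good–Turing estimates with an oracle that knows the center but must give equal mass to tokens with the same rounded average count. The stated gap is

$$\tilde O\left(\frac{\alpha+m}{\alpha+1}\min\left\{\frac1{\sqrt m},\frac dm\right\}\right). \tag{1}$$

This bound does not improve as users join the cluster. **We determine how much collaboration reduces the gap: the optimal rate is (1) divided by the number of users.**

**Statistical heterogeneity.** Pooling the counts before applying a Good–Turing correction is suggested as future work in [17]. However, the pooled tokens are dependent, so guarantees for i.i.d. samples do not apply. Even for identical users, the natural-oracle bounds of [1, 16] give only $\tilde O(1/\sqrt{nm})$ on a large vocabulary. Our rate in that case is $\tilde O(1/(n\sqrt m))$.

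**Algorithm.** The oracle groups tokens using all the data, so we must estimate the masses of data-dependent sets. We hold out some users, substitute synthetic counts for theirs, and use the held-out counts to measure the resulting sets. Repeating this for several holdout sizes lets us extrapolate to size zero, with negligible bias and a polylogarithmic increase in variance.

**Formal guarantees.** Theorem 3.3 bounds the gap against every count-based labeling of the tokens. Corollary 4.1 gives the factor-$n$ improvement of (1), together with rates for every other resolution of the pooled counts. Theorem 4.2 matches these rates from below. A new estimator is needed: by Proposition 4.3, averaged Good–Turing estimates do not satisfy even (1). All results concern the setting of [17, Theorem 4.3], in which cluster membership is known and no privacy constraint is imposed.

## 2 Problem definition

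Logarithms are natural unless a base is shown. The letters $C,c$ denote positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(nm)$ only. We write $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$.

**Setup.** The center $P$ is an unknown distribution on $d$ tokens. Independently for $u=1,\dots,n$, user $u$ draws $Q_u\sim\mathrm{Dir}(\alpha P)$ and then $m$ i.i.d. tokens from $Q_u$. Tokens with $P_v=0$ never occur. We allow $\alpha\in(0,\infty]$, where $\alpha=\infty$ means $Q_u=P$ and formulas are read as limits.

Let $X_{uv}$ be the count of token $v$ at user $u$. The *column* of $v$ is $X_v=(X_{1v},\dots,X_{nv})$, and its pooled count is $T_v=\sum_uX_{uv}$. Set

$$R=nm,\qquad L=\lceil\log(2R)\rceil,\qquad s=\frac{m(\alpha+1)}{\alpha+m}\in[1,m],\qquad N=ns.$$

The entries of $X_v$ are i.i.d. from a beta-binomial law $\mu_v$ with mean $mP_v$ and variance $m^2P_v(1-P_v)/s$. Thus $N$ is the effective sample size of the cluster.

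**Definition 2.1 (Competing class).** A *labeling* is any function $\sigma$ on $\{0,\dots,m\}^n$. The class $\mathcal E_\sigma$ consists of the estimators that give $v$ and $v'$ equal mass whenever $\sigma(X_v)=\sigma(X_{v'})$. We write $B_\sigma$ for the expected number of distinct labels among the $d$ tokens.

**Goal.** We seek an estimator $\tilde P$ with a small suboptimality gap

$$\mathrm{Gap}_\sigma(\tilde P;P)=\mathbb E\,\mathrm{KL}(P\|\tilde P)-\min_{A\in\mathcal E_\sigma}\mathbb E\,\mathrm{KL}(P\|A)$$

for every $P$. The minimizer, called the *oracle*, spreads the true mass of each label evenly over the tokens with that label. As in [17], $\tilde P$ need not belong to the competing class.

Our main examples are $\sigma_b(X_v)=\lfloor T_v/b\rfloor$ for integers $1\le b\le R$. The choice $b=1$ gives the natural estimators of the pooled sample. The choice $b=n$ gives the average-count class of [17]. (The definition printed there divides by $nm$, whereas its verbal description and the proof of Lemma E.6 there use the average over users. We follow the latter. Our upper bound covers both.)

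Except in Proposition 4.4, we assume

$$n\ge C_0L^4 \tag{2}$$

for a sufficiently large absolute constant $C_0$. In particular, $L$ may be taken larger than any given absolute constant.

## 3 Algorithm for estimating the cluster center

We call the first $\lfloor n/2\rfloor$ users *pilot users* and let $n'=\lceil n/2\rceil$ be the number of remaining users. The pilot users supply a model from which we draw synthetic counts.

### 3.1 Learning a surrogate for each token

We need a surrogate $\nu_v$ that is close to $\mu_v$ and is also bounded by a constant multiple of $\mu_v$. The second property keeps synthetic counts from making a rare label common. We obtain it by trimming a maximum likelihood fit. Let $\zeta=500L/n$, and call the sets $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$ *blocks*.

**Algorithm 1** Surrogate

**Require:** The pilot counts of one token.
**Ensure:** A distribution $\nu$ on $\{0,\dots,m\}$.

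1. If at most one pilot count is nonzero, return the point mass at $0$.
2. Let $\hat\mu$ maximize the likelihood among beta-binomial laws whose mean $mp$ and concentration $\alpha'$ satisfy $\big(p,\frac1{\alpha'+1}\big)\in\{0,R^{-12},2R^{-12},\dots,1\}^2$. Boundary values denote limiting laws.
3. Discard every $x$ with $\hat\mu(x)\le2^{-2L}$. Divide the other points into *groups* according to their block and the value of $\lfloor\log_2(1/\hat\mu(x))\rfloor$.
4. Keep a point $y$ of a group $G$ if $\hat\mu(G\cap[0,y])>4\zeta$ and $\hat\mu(G\cap[y,m])>4\zeta$.
5. Return $\hat\mu$ conditioned on the kept points.

**Lemma 3.1 (Dominated surrogates).** *There is an absolute constant $C_1\ge16$ such that, with probability at least $1-R^{-3}$, all tokens satisfy*

$$\nu_v\le32\mu_v,\qquad \chi^2(\nu_v\|\mu_v)\le C_1L^2/n. \tag{3}$$

### 3.2 Holding out users and extrapolating

For $j=1,\dots,L$, define holdout sizes and weights by

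$$h_j=j^2\left\lfloor\frac n{L^4}\right\rfloor,\qquad a_j=2(-1)^{j-1}\binom{2L}{L+j}\Big/\binom{2L}{L}.$$

They satisfy

$$\frac n{2L^4}\le h_j\le\frac n{L^2},\qquad 1+\sum_j|a_j|=4^L\Big/\binom{2L}L\le2\sqrt L. \tag{4}$$

**Lemma 3.2 (Extrapolating to an empty holdout).** *Let $\mu,\nu$ satisfy (3). Draw $n'$ i.i.d. entries from $\mu$ and replace a uniformly random set of $\ell$ of them by i.i.d. draws from $\nu$. Let $\Pi_\ell$ be the law of the result. Then*

$$\Big\|\sum_ja_j\Pi_{h_j}-\Pi_0\Big\|_1\le R^{-10},\qquad \sum_x\big(\Pi_{h_j}(x)-e^2\Pi_0(x)\big)_+\le R^{-10}\quad\text{for every }j.$$

The first bound controls the bias. The second keeps the variance for each label proportional to that label's own mass, as KL loss requires.

### 3.3 Putting it all together

**Algorithm 2** ExtrapolatedCenter

**Require:** The counts $X_{uv}$ and a labeling $\sigma$.
**Ensure:** An estimate $\tilde P$.

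1. For each token, compute $\nu_v$ by Algorithm 1, and let $mq_v$ be its mean. Set $\lambda_v=\min\{\lfloor\log_2(1/q_v)\rfloor,2L\}$, with $\lambda_v=2L$ if $q_v=0$. The *cell* of $v$ is $t_v=(\sigma(X_v),\lambda_v)$.
2. Independently for each $v$ and $j$, choose a uniformly random set $J$ of $h_j$ non-pilot users. Form $X_v^{(j)}$ by replacing their entries in $X_v$ with i.i.d. draws from $\nu_v$. Record
$$t_{v,j}=(\sigma(X_v^{(j)}),\lambda_v),\qquad D_{v,j}=\frac1{mh_j}\sum_{u\in J}X_{uv}-q_v.$$
3. For each cell $t$, set
$$\hat M_t=\sum_vq_v\mathbf 1\{t_v=t\}+\sum_ja_j\sum_vD_{v,j}\mathbf 1\{t_{v,j}=t\}.$$
4. Call $t$ *occupied* if $t=t_v$ for some $v$. For occupied $t$, let $W_t=\mathrm{Clip}_{[0,1]}(\hat M_t)+1/R$.
5. Normalize the weights $W_t$ over the occupied cells, and spread each weight evenly over the tokens in its cell.

All unseen tokens are treated identically. The algorithm therefore uses $\mathrm{poly}(nm)+O(d)$ arithmetic operations and $O(RL)$ evaluations of $\sigma$.

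**Theorem 3.3 (Gap against any labeling).** *Assume (2). For every $d$, $P$, $\alpha$ and $\sigma$, the output of Algorithm 2 satisfies*

$$\mathrm{Gap}_\sigma(\tilde P;P)\le CL^8\,\frac{B_\sigma}{N}.$$

No regularity of $\sigma$ is required. For example, a label may combine the pooled count with the number of users who hold the token.

## 4 Formal analysis in the Dirichlet model

**The gain from collaboration.** Counting the labels of $\sigma_b$ gives the improvement of (1).

**Corollary 4.1 (Linear gain in the number of users).** *Assume (2). Algorithm 2 with $\sigma=\sigma_b$ has gap at most $CL^8\min\{d,\sqrt{R/b},NL\}/N$. In particular, against the average-count class,*

$$\mathrm{Gap}_{\sigma_n}(\tilde P;P)\le\frac{CL^8}{n}\cdot\frac{\alpha+m}{\alpha+1}\min\left\{\frac1{\sqrt m},\frac dm\right\}.$$

**Optimality.** The next bound holds even for estimators that know $\alpha$.

**Theorem 4.2 (Matching lower bound).** *Assume (2), $\alpha\ge2$, $2\le d\le e^R$ and $1\le b\le R/16$. Every estimator $\tilde P$ satisfies*

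$$\sup_P\mathrm{Gap}_{\sigma_b}(\tilde P;P)\ge\frac c{L^3}\cdot\frac{\min\{d,\sqrt{R/b},N\}}N.$$

Under these conditions, and with $m\ge16$, the minimax gap against the average-count class is therefore

$$\tilde\Theta\left(\min\left\{1,\ \frac{\alpha+m}{n(\alpha+1)}\min\left\{\frac1{\sqrt m},\frac dm\right\}\right\}\right).$$

**Averaging local estimates.** Let $\phi_j$ be the number of tokens that a given user sees $j$ times. The local estimator in [17, Eq. (5)] gives such a token weight $j/m$ if $j>\phi_{j+1}$, and weight $(j+1)(\phi_{j+1}+1)/(m\phi_j)$ otherwise. It then normalizes the weights. Let $\tilde P^{\rm gt}$ be the average of these local estimates. Each is biased towards unseen tokens, and averaging preserves the bias.

**Proposition 4.3 (Averaged Good–Turing has a constant gap).** *Assume (2). Let $d=m\ge6$ be even, let $\alpha\ge m$, and let $P$ be uniform on $m/2$ tokens. Then $\mathrm{Gap}_{\sigma_n}(\tilde P^{\rm gt};P)\ge10^{-3}$.*

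For $n=m\to\infty$, expression (1) tends to zero on this instance. So the upper bound in [17, Theorem 4.3] does not hold for $\tilde P^{\rm gt}$ against the average-count class. None of our proofs uses that bound.

**The need for several users.** Condition (2) cannot simply be dropped when $\alpha$ is unknown.

**Proposition 4.4 (One user is not enough).** *Let $n=1$ and $d=m\ge2$. For any estimator that does not use $\alpha$, the supremum of $\mathrm{Gap}_{\sigma_1}$ over $P$ and $\alpha\in\{m,\infty\}$ is at least $1/72$.*

**Finetuning.** The local update of [17] is $\mathrm{FT}_u(A)_v=(\alpha A_v+X_{uv})/(\alpha+m)$, and $\mathrm{FT}_u(P)$ is the Bayes estimate of $Q_u$. After this update, the heterogeneity factor disappears from our error term.

**Corollary 4.5 (Personalized error).** *Assume (2), and run Algorithm 2 with $\sigma_n$. For every user $u$,*

$$\mathbb E\,\mathrm{KL}(Q_u\|\mathrm{FT}_u(\tilde P))-\mathbb E\,\mathrm{KL}(Q_u\|\mathrm{FT}_u(P))\le\frac{\alpha}{\alpha+m}\min_{A\in\mathcal E_{\sigma_n}}\mathbb E\,\mathrm{KL}(P\|A)+CL^8\frac{\min\{d,\sqrt m\}}{nm}.$$

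## 5 Related work

**Competitive estimation in KL divergence.** The model and benchmark are due to [17]. For $R$ i.i.d. samples, refinements of the Good–Turing estimator [13] attain the gap $\tilde O(\min\{R^{-1/2},d/R\})$ against natural estimators [1, 16]. We use the reduction in [16] from competing with an oracle to estimating total masses. Hao and Orlitsky [15] bound the gap by the number of distinct counts divided by $R$, up to logarithms. Theorem 3.3 extends this form of guarantee to heterogeneous users and arbitrary labelings. Han, Niles-Weed, Shen and Wu [14] attain $\min\{R^{-2/3},d/R\}$, up to logarithms, under Poisson sampling. Their benchmark is the permutation-invariant oracle, which differs from ours. The results of [1, 14, 15, 16] all assume a single sampling distribution.

**Masses of data-dependent sets.** Feldman, Kale, Raman, Talwar and Tewari [12] study this problem in general and analyze leave-one-out estimation for stable rules. Feldman, Kale, Majid and Talwar [11] handle arbitrary rules using sample amplification, with error that necessarily depends on $d$. Our labels depend on one column at a time, which permits a dimension-free bound.

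**Techniques.** Mixing draws from a fitted model into real data, and the associated $\chi^2$ calculation, come from sample amplification [2, 3]. Correcting an estimate by resampled residuals is in the spirit of Efron [10], and extrapolating from deliberately perturbed data is in the spirit of SIMEX [9]. The quadratic spacing of the holdout sizes was suggested by constructions of polynomials with a high-order zero at $1$ [7]. To handle dependence between tokens, we adapt the semigroup argument of Carlen, Lieb and Loss [8], developed in general by Barthe, Cordero-Erausquin, Ledoux and Maurey [4].

## 6 Conclusion

Competing with a count-based oracle costs $\tilde O(1/N)$ per label that occurs, where $N$ is the effective sample size of the whole cluster. For average counts, this improves the rate stated in [17] by a factor of $n$, and the result is optimal up to logarithms. The corresponding rate under user-level privacy is a natural next question.

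# Appendices

## A Limitations

Algorithm 2 sees individual user counts and is not private. Its grid and logarithmic factors are chosen for ease of proof, and we make no claim about practical performance. We do not determine the minimax gap when (2) fails. The lower bound assumes $\alpha\ge2$ and $d\le e^{nm}$, whereas the upper bound needs neither condition.

## B Useful lemmas

We use the urn representation of a user's sample [5]. Draw number $i+1$ is a *fresh* draw from $P$ with probability $\alpha/(\alpha+i)$. Otherwise it copies a uniformly chosen earlier draw. Since $\frac\alpha{\alpha+i}\le\min\{1,\frac{\alpha+1}{i+1}\}$ and $s\ge\frac12\min\{m,\alpha+1\}$, the expected number of fresh draws in the cluster is

$$n\sum_{i=0}^{m-1}\frac\alpha{\alpha+i}\le4NL. \tag{5}$$

**Lemma B.1 (Decoupling the tokens).** *Let $Y_v$ be a bounded function of $X_v$ and a random seed $\omega_v$, where the seeds are independent of each other and of the data. For any number of users,*

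$$\mathbb E\,e^{\sum_vY_v}\le\prod_v\big(\mathbb E\,e^{2Y_v}\big)^{1/2}.$$

*Consequently $\mathrm{Var}(\sum_vY_v)\le2\sum_v\mathrm{Var}(Y_v)$. If all $Y_v\in[0,1]$, then also $\mathbb E\,e^{-\sum_vY_v}\le e^{-0.4\sum_v\mathbb EY_v}$.*

*Proof.* Consider the Markov chain on samples from the support of $P$ that resamples each draw, at rate one, from its conditional law given the other draws. It is irreducible, and the law of the data is stationary. A count $x=X_{uv}$ increases and decreases by one at the respective rates

$$\frac{(m-x)(\alpha P_v+x)}{\alpha+m-1},\qquad\frac{x(\alpha(1-P_v)+m-x)}{\alpha+m-1}.$$

Hence the generator $\mathcal G$ maps functions of column $v$ to functions of column $v$.

Given positive functions $f_v$ of the columns, put $g_v=e^{\theta\mathcal G}f_v$ and $F=\prod_v\sqrt{g_v}$ for $\theta\ge0$. A jump from state $x$ to state $x'$ changes at most two columns. The AM–GM inequality therefore gives

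$$\frac12\sum_v\left(\frac{g_v(x')}{g_v(x)}-1\right)\ge\frac{F(x')}{F(x)}-1.$$

Multiply by $F(x)$ and by the jump rate, and sum over $x'$. This yields $\partial_\theta F\ge\mathcal GF$. Since $\mathbb E\,\mathcal GF=0$, the expectation $\mathbb EF$ is nondecreasing in $\theta$. Comparing $\theta=0$ with $\theta\to\infty$ gives $\mathbb E\prod_v\sqrt{f_v}\le\prod_v\sqrt{\mathbb Ef_v}$.

Take $f_v=\mathbb E_{\omega_v}e^{2Y_v}$. As $\mathbb E_{\omega_v}e^{Y_v}\le\sqrt{f_v}$, the first claim follows. For the variance bound, apply it to $\epsilon Y_v$ and compare second-order terms as $\epsilon\to0$. For the last claim, apply it to $-Y_v$ and use $e^{-2y}\le1-0.8y$ on $[0,1]$. ∎

**Lemma B.2 (Beta-binomial laws).** *Let $X\sim\mu$ be beta-binomial on $\{0,\dots,m\}$ with parameters $\beta=\alpha p$ and $\beta'=\alpha(1-p)$.*

*(a) The function $\mu$ has at most two monotone pieces. It is unimodal if $\max\{\beta,\beta'\}\ge1$.*

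*(b) If $x\le y\le z$ lie in one block, then $\mu(y)\ge\frac12\min\{\mu(x),\mu(z)\}$.*

*(c) Let $\tau=1+m/\alpha$ and $w=mp\tau$. Then $\mathbb Ee^{\theta(X-mp)}\le e^{4w\theta^2}$ for $|\theta|\le1/(4\tau)$, and $\mathbb E(X-mp)^4\le Cw\max\{w,\tau^2\}$.*

*Proof.* Boundary parameters follow by taking limits. We have $\mu(x)\propto f_\beta(x)f_{\beta'}(m-x)$, where $f_\beta(x)=\Gamma(x+\beta)/x!$. So $\mu(x+1)-\mu(x)$ has the sign of

$$(m-x)(\beta-1)-(x+1)(\beta'-1).$$

This affine function changes sign at most once, and it can pass from negative to positive only if $\beta,\beta'<1$. This proves (a).

Part (b) is immediate for unimodal $\mu$. If $\beta,\beta'<1$, then $f_{\beta'}$ is nonincreasing and $xf_\beta(x)$ is nondecreasing. For $x<y$ in one block, it follows that $\mu(y)\ge(x/y)\mu(x)\ge\mu(x)/2$.

For (c), let $Q\sim\mathrm{Beta}(\beta,\beta')$ and let $Z\sim\mathrm{Gamma}(\alpha,1)$ be independent of $Q$. Then $QZ\sim\mathrm{Gamma}(\alpha p,1)$. Put $z=m(e^\theta-1)/\alpha$, so $|z|\le1/2$. Jensen's inequality gives

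$$\mathbb Ee^{\theta X}\le\mathbb Ee^{\alpha zQ}\le\mathbb Ee^{zQZ}=(1-z)^{-\alpha p}\le e^{\alpha p(z+z^2)}\le e^{mp\theta+4w\theta^2}.$$

For the fourth moment, use $y^4\le24(\cosh y-1)$ with $y=\theta(X-mp)$ and $\theta=1/(4\max\{\tau,\sqrt w\})$. ∎

## C Missing proofs from Section 3

### C.1 Proof of Lemma 3.1

**Rare tokens.** If $1-\mu_v(0)\le\zeta$, the point mass at $0$ satisfies (3). This covers every token with $P_v\le R^{-6}$. The probability that some such token appears at two pilot users is at most $\sum_{v:P_v\le R^{-6}}(RP_v)^2\le R^{-4}$.

There are at most $R^6$ other tokens. Fix one and drop its subscript. If $1-\mu(0)>\zeta$, the algorithm stops at step 1 with probability at most $n(1-\zeta)^{\lfloor n/2\rfloor-1}\le R^{-10}$. It remains to analyze steps 2–5.

**The fit.** With $\rho=1/(\alpha+1)$, draw $i+1$ is fresh with probability $(1-\rho)/(1+(i-1)\rho)$ for $i\ge1$. This is $m$-Lipschitz in $\rho\in[0,1]$. Coupling the urns gives a grid law $\mu^\circ$ within total variation distance $2m^2R^{-12}$ of $\mu$. The corresponding pilot samples are within distance $2R^{-10}$.

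Under $\mu^\circ$, apply Markov's inequality to the square root of the likelihood ratio. A grid law $\mu'$ has likelihood at least that of $\mu^\circ$ with probability at most $e^{-nH^2(\mu',\mu^\circ)/6}$. There are at most $4R^{24}$ grid laws. Thus $H^2(\hat\mu,\mu^\circ)\le240L/n$ except with probability $4R^{-16}$. Returning to $\mu$ and using the triangle inequality, we obtain

$$H^2(\hat\mu,\mu)\le\zeta \tag{6}$$

except with probability $3R^{-10}$. Summed over tokens, all the failure probabilities are at most $5R^{-4}\le R^{-3}$.

**Trimming.** We show that (6) implies (3). By Lemma B.2(a), the index $\min\{\lfloor\log_2(1/\hat\mu(x))\rfloor,2L\}$ changes at most $4L$ times as $x$ increases. The block changes at most $2L$ times, so there are at most $7L$ groups. Step 3 removes mass at most $1/n$, and step 4 removes at most $8\zeta$ from each group. The total removed mass is at most $57L\zeta\le1/2$. This holds for all data, so the output is always defined.

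The set $E=\{\mu<\hat\mu/4\}$ has $\hat\mu(E)\le4H^2(\hat\mu,\mu)\le4\zeta$. If $y\in G$ is kept, there are therefore points $x,z\in G\setminus E$ with $x\le y\le z$. Both have $\mu$-mass at least $\hat\mu(y)/8$, since $\hat\mu$ varies by at most a factor of two on $G$. Lemma B.2(b) gives $\mu(y)\ge\hat\mu(y)/16$, and so $\nu\le32\mu$.

Finally, $H^2(\nu,\hat\mu)\le\|\nu-\hat\mu\|_1\le114L\zeta$. Hence

$$\chi^2(\nu\|\mu)\le(1+\sqrt{32})^2H^2(\nu,\mu)\le CL\zeta. \qquad∎$$

### C.2 Proof of Lemma 3.2

Work under $\Pi_0$ and set $\xi_u=\nu(x_u)/\mu(x_u)-1$. These variables are i.i.d., have mean zero and variance at most $\gamma=C_1L^2/n$, and lie in $[-1,31]$. Let $e_i$ be the $i$th elementary symmetric polynomial. The density of $\Pi_\ell$ is

$$\Lambda_\ell=\binom{n'}\ell^{-1}\sum_{|J|=\ell}\prod_{u\in J}(1+\xi_u)=\sum_{i=0}^{n'}\binom\ell i\binom{n'}i^{-1}e_i(\xi). \tag{7}$$

**First bound.** If $f$ is a polynomial of degree less than $L$, the $2L$th central difference of $x\mapsto f(h_1x^2)$ vanishes. This says exactly that $\sum_ja_jf(h_j)=f(0)$. The terms $i<L$ of (7) form such a polynomial in $\ell$, and its value at $0$ is $1$.

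Independence gives $\mathbb Ee_i(\xi)^2\le\binom{n'}i\gamma^i$. For $\ell\le n/L^2$, the $i$th term of (7) thus has second moment at most

$$\binom\ell i^2\binom{n'}i^{-1}\gamma^i\le\left(\frac{\ell^2\gamma}{n'}\right)^i\le\left(\frac{2C_1}{L^2}\right)^i.$$

By (4), for large $L$,

$$\mathbb E\Big|\sum_ja_j\Lambda_{h_j}-1\Big|\le2\sqrt L\sum_{i\ge L}\left(\frac{2C_1}{L^2}\right)^{i/2}\le e^{-10L}\le R^{-10}.$$

**Second bound.** Let $S=\sum_u\xi_u$ and $\ell=h_j$, so that $\ell/n'\le2/L^2$. Maclaurin's inequality gives $\Lambda_\ell\le(1+S/n')^\ell\le e^{\ell S/n'}$. Hence $\Lambda_\ell\le e^2$ when $S\le L^2$.

Take $\theta=1/(2C_1)\in[2/L^2,1/32]$. Then $\mathbb Ee^{\theta\xi_u}\le1+\theta^2\gamma$, and

$$\mathbb E[\Lambda_\ell\mathbf 1\{S>L^2\}]\le\mathbb Ee^{2+\theta(S-L^2)}\le e^{2-L^2/(4C_1)}\le R^{-10}. \qquad∎$$

### C.3 Proof of Theorem 3.3

**Step 1: reduction to cell masses.** Let $M_t=\sum_vP_v\mathbf 1\{t_v=t\}$. Let $P^\circ$ spread $M_t$ evenly over each occupied cell. A distribution $A$ that is constant on cells, with cell masses $M^A$, satisfies

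$$\mathrm{KL}(P\|A)=\mathrm{KL}(P\|P^\circ)+\mathrm{KL}(M\|M^A).$$

Both $\tilde P$ and all members of $\mathcal E_\sigma$ are constant on cells. The gap is therefore at most $\mathbb E\,\mathrm{KL}(M\|\tilde M)$, where $\tilde M$ denotes the normalized weights.

For $r\ge0$ we have $r\log r-r+1\le C(1+\log_+r)(\sqrt r-1)^2$. Also $M_t/W_t\le R$ and $\log\sum_tW_t\le\sum_tW_t-1$. Thus

$$\mathrm{KL}(M\|\tilde M)\le\sum_{t\text{ occupied}}\Big(M_t\log\frac{M_t}{W_t}-M_t+W_t\Big)\le CL\sum_{t\text{ occupied}}\big(\sqrt{W_t}-\sqrt{M_t}\big)^2. \tag{8}$$

All unseen tokens share a cell, so at most $R+1$ cells are occupied. Hence $\mathrm{KL}(M\|\tilde M)\le\log(2R(R+1))$ always. The failure event of Lemma 3.1 contributes at most $CLR^{-3}$ to the gap. From now on, we condition on pilot data for which (3) holds.

**Step 2: mean squared error.** Set $\eta=L^5/N\ge1/R$, $\bar M_t=\mathbb EM_t$ and $\Delta_t=\hat M_t-M_t$. We claim that there are numbers $\epsilon_t\ge0$ with

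$$\mathbb E\Delta_t^2\le C\eta(\bar M_t+\epsilon_t),\qquad\sum_t\epsilon_t\le R^{-9}. \tag{9}$$

By (3) and Cauchy–Schwarz,

$$q_v\le32P_v,\qquad(P_v-q_v)^2\le\chi^2(\nu_v\|\mu_v)\frac{P_v}s\le\frac{C_1L^2P_v}N\le\eta P_v. \tag{10}$$

Given the holdout set, $D_{v,j}$ is independent of $X_v^{(j)}$, and its law does not depend on that set. So $D_{v,j}$ is independent of $t_{v,j}$. By (4) and (10),

$$\mathbb ED_{v,j}=P_v-q_v,\qquad\mathbb ED_{v,j}^2\le(P_v-q_v)^2+\frac{P_v}{sh_j}\le\frac{CL^4P_v}N.$$

Write $\Delta_t=\sum_vY_{v,t}$, where

$$Y_{v,t}=\sum_ja_jD_{v,j}\mathbf 1\{t_{v,j}=t\}-(P_v-q_v)\mathbf 1\{t_v=t\}.$$

Let $\pi_{v,0}$ and $\pi_{v,j}$ be the laws of $t_v$ and $t_{v,j}$. They are images of $\Pi_0$ and $\Pi_{h_j}$ under the same map, so both bounds of Lemma 3.2 pass to them. The first bound gives

$$\sum_t|\mathbb E\Delta_t|\le\sum_v|P_v-q_v|\,\Big\|\sum_ja_j\pi_{v,j}-\pi_{v,0}\Big\|_1\le32R^{-10}.$$

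By Lemma B.1 for the non-pilot users, Cauchy–Schwarz and (4),

$$\mathrm{Var}(\Delta_t)\le2\sum_v\mathbb EY_{v,t}^2\le\frac{CL^{9/2}}N\sum_vP_v\Big(\pi_{v,0}(t)+\sum_j|a_j|\pi_{v,j}(t)\Big).$$

The second bound of Lemma 3.2 gives $\pi_{v,j}(t)\le e^2\pi_{v,0}(t)+\epsilon_{v,j,t}$ with $\sum_t\epsilon_{v,j,t}\le R^{-10}$. Substitute this, and use (4) and $\sum_vP_v\pi_{v,0}(t)=\bar M_t$. Adding the squared bias proves (9).

**Step 3: the cost of one cell.** Let

$$Z_t=\mathbf 1\{t\text{ occupied}\}\frac{\Delta_t^2}{\max\{M_t,\eta\}}.$$

We show that

$$\mathbb EZ_t\le CL\eta\Pr(t\text{ occupied})+C\epsilon_t. \tag{11}$$

Let $\lambda$ be the second coordinate of $t$, and put $y=\max\{2^{-\lambda},\eta\}$. Only tokens with $\lambda_v=\lambda$ can enter the cell. For them, (10) gives $P_v\le q_v+(\eta+P_v)/2$, so $P_v\le3y$. If $y>\eta$, then $\lambda<2L$, so $q_v>y/2$ and $P_v\ge y/64$. In all cases, $\max\{M_t,\eta\}\ge y/64$ when $t$ is occupied.

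Put $z=\bar M_t/(3y)$. Lemma B.1 gives $\mathbb Ee^{-M_t/(3y)}\le e^{-0.4z}$. Therefore

$$\Pr(t\text{ occupied})\ge1-e^{-0.4z}\ge c\min\{1,z\},\qquad\Pr(M_t<\bar M_t/5)\le e^{-z/5}.$$

If $z\le100L$, then (9) gives

$$\mathbb EZ_t\le64\,\mathbb E\Delta_t^2/y\le C\eta z+C\epsilon_t\le CL\eta\min\{1,z\}+C\epsilon_t.$$

If $z>100L$, then $\bar M_t\ge\eta$. Since $\sum_v|D_{v,j}|\le n+32$, we always have $|\Delta_t|\le CR^2$ and $Z_t\le CR^5$. Hence

$$\mathbb EZ_t\le5\,\mathbb E\Delta_t^2/\bar M_t+CR^5e^{-20L}\le C\eta+C\epsilon_t.$$

Both cases give (11).

**Step 4: summing over cells.** For $x,y\ge0$,

$$(\sqrt x-\sqrt y)^2\le\eta+\frac{(x-y)^2}{\max\{y,\eta\}}.$$

Indeed, the left side is at most $(x-y)^2/y$ when $y\ge\eta$, and it is always at most $|x-y|\le\eta+(x-y)^2/\eta$. Since $|W_t-M_t|\le|\Delta_t|+\eta$, an occupied cell contributes at most $3\eta+2Z_t$ to the last sum in (8). By (11),

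$$\mathbb E\,\mathrm{KL}(M\|\tilde M)\le CL^2\eta\,\mathbb E\#\{\text{occupied cells}\}+CLR^{-9}.$$

Each label splits into at most $2L+1$ cells. Averaging over the pilot data and using $B_\sigma\ge1$ bounds the gap by $CL^3\eta B_\sigma=CL^8B_\sigma/N$. ∎

## D Missing proofs from Section 4

### D.1 Proof of Corollary 4.1

Suppose that $B$ distinct values of $\lfloor T_v/b\rfloor$ occur. Then $B\le d$. Also $R\ge bB(B-1)/2$, so $B\le1+\sqrt{2R/b}$. Finally, $B$ is at most one plus the number of fresh draws, so $\mathbb EB\le1+4NL$ by (5). Apply Theorem 3.3. ∎

### D.2 Proof of Theorem 4.2

We construct centers that are hard to learn, but under which almost every token in the support has a label of its own.

**Construction.** Let $K=\min\{d,\sqrt{R/b},N\}$, $k=\max\{1,\lfloor K/L^2\rfloor\}$ and $\omega=b/R$. Then

$$\frac K{2L^2}\le k\le\min\Big\{d-1,\frac N{L^2}\Big\},\qquad\omega\le\frac1{16k},\qquad k^2\omega\le L^{-4}\ \text{ if }k\ge2.$$

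For $\varepsilon\in\{0,1\}^k$ and $v=1,\dots,k$, set

$$P_v=p_v+\varepsilon_v\delta,\qquad p_v=\frac{k+v}{8k^2},\qquad\delta=\frac1{10\sqrt{kNL}}.$$

These masses lie in $[\frac1{8k},\frac3{8k}]$. Give the remaining mass, at least $5/8$, to one further token, called token $0$. All other tokens have mass zero.

**Every estimator has large risk.** If $P,P'$ differ in one bit of $\varepsilon$, then $\mathrm{KL}(P\|P')\le\chi^2(P\|P')\le10k\delta^2$. The copying pattern of the urn does not depend on $P$. By (5) and data processing, the two data laws have KL divergence at most $40NLk\delta^2<1/2$. Their total variation distance is thus at most $1/2$.

The two possible values of $\sqrt{P_v}$ have squared distance at least $ck\delta^2$. Apply the two-point testing bound to each coordinate and sum, as in Assouad's lemma. Since $\mathrm{KL}\ge H^2$,

$$\max_\varepsilon\mathbb E\,\mathrm{KL}(P\|\tilde P)\ge ck^2\delta^2\ge\frac{ck}{NL}. \tag{12}$$

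It remains to bound the oracle's risk for each fixed $\varepsilon$.

**Concentration.** As $\alpha\ge2$, the quantities in Lemma B.2(c) satisfy, for $1\le v\le k$,

$$\tau\asymp\frac ms,\qquad w\asymp\mathrm{Var}(X_{uv})\asymp\frac{m^2}{ks},\qquad nw\asymp\frac{R^2}{kN}.$$

The values $\theta=\pm\sqrt{L/(nw)}$ are admissible there, because $\theta^2\tau^2\le CLk/N\le C/L$. Chernoff's bound gives $\Pr(|T_v-RP_v|>10\sqrt{nwL})\le2e^{-6L}$. So, for a radius $r=C\sqrt{L/(kN)}$ with $\delta\le r\le1/(16k)$, the event

$$\mathcal A=\{|T_v/R-p_v|\le r\text{ for }v=1,\dots,k\}$$

has probability at least $1-2R^{-5}$.

On $\mathcal A$ we have $\omega\le T_v/R\le5/16$ for $1\le v\le k$, and $T_0/R\ge11/16$. Thus token $0$ has its own label, and no token of positive mass shares a label with a token of mass zero. If $k=1$, the oracle has zero loss on $\mathcal A$. In the next two steps, assume $k\ge2$.

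**Anti-concentration.** We show that distinct $v,v'\in\{1,\dots,k\}$ satisfy

$$\Pr(|T_v-T_{v'}|<b)\le C\omega\sqrt{kN}. \tag{13}$$

Given $X_{uv'}$, the count $X_{uv}$ is beta-binomial with $m-X_{uv'}$ trials and parameters $\alpha P_v$ and $\alpha(1-P_v-P_{v'})\ge1$. By Lemma B.2(a), this law is unimodal. It is therefore a mixture of uniform laws on its upper level sets, which are intervals containing a common mode.

Introduce such an interval $I_u$ independently for each user, so that $X_{uv}$ is uniform on $I_u$ given $(X_{uv'},I_u)$. Let $V_u=(|I_u|^2-1)/12$ be its conditional variance. The squared distance from $X_{uv}$ to the mode is at most $12V_u$. Since $\mathbb E[X_{uv}\mid X_{uv'}]=(m-X_{uv'})P_v/(1-P_{v'})$,

$$12\,\mathbb EV_u\ge\mathbb E\,\mathrm{Var}(X_{uv}\mid X_{uv'})=\mathrm{Var}(X_{uv})\left(1-\frac{P_vP_{v'}}{(1-P_v)(1-P_{v'})}\right)\ge cw.$$

Jensen's inequality and Lemma B.2(c) give $\mathbb EV_u^2\le\mathbb E(X_{uv}-mP_v)^4\le Cw\max\{w,\tau^2\}$. The $V_u$ are i.i.d. and nonnegative. Chernoff's bound with $e^{-x}\le1-x+x^2/2$ yields

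$$\Pr\Big(\sum_uV_u<\frac n2\mathbb EV_1\Big)\le\exp\Big(-\frac{n(\mathbb EV_1)^2}{8\,\mathbb EV_1^2}\Big)\le e^{-c\min\{n,N/k\}}\le e^{-cL^2}\le\frac1R.$$

Given $X_{v'}$ and all the intervals, $T_v$ is a sum of independent uniform variables on integer intervals. It is thus log-concave, with variance $\sum_uV_u$. A log-concave law on the integers with variance $V$ has all its atoms at most $C/\sqrt V$ [6]. Therefore the probability in (13) is at most $Cb/\sqrt{nw}+1/R\le C\omega\sqrt{kN}$.

**The oracle has small risk.** Suppose that $v\ne v'$ share a label on $\mathcal A$. Then $|p_v-p_{v'}|\le2r+\omega$. Also $\omega\le1/(16k^2)\le|p_v-p_{v'}|/2$. Hence $|p_v-p_{v'}|\le4r$ and $|P_v-P_{v'}|\le5r$. In particular, each $v$ has at most $64k^2r$ possible partners.

A label class $G\subseteq\{1,\dots,k\}$ with average mass $\bar p$ contributes

$$\sum_{v\in G}P_v\log\frac{P_v}{\bar p}\le\sum_{v\in G}\frac{(P_v-\bar p)^2}{\bar p}\le200kr^2|G|$$

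to the oracle's loss, and it contributes nothing if $|G|=1$. By (13), the expected loss on $\mathcal A$ is at most

$$200kr^2\cdot k\cdot64k^2r\cdot C\omega\sqrt{kN}\le C\frac kNL^{3/2}k^2\omega\le\frac{Ck}{NL^{5/2}}.$$

**Conclusion.** For any $k$, the oracle's loss is at most $\log d\le R$, so the complement of $\mathcal A$ contributes at most $2R^{-4}$. For large $L$, the two contributions total at most half of the bound in (12). The gap is therefore at least $ck/(NL)\ge cK/(NL^3)$ for some $\varepsilon$. ∎

### D.3 Proof of Proposition 4.3

A user's weights before normalization sum to at most

$$\frac1m\sum_{j:\phi_j>0}\big(j\phi_j+(j+1)\phi_{j+1}+j+1\big)\le\frac{m+m+2m+1}m\le5.$$

The unseen tokens thus share mass at least $\phi_1/(5m)$ equally. At least half of them lie outside the support of $P$.

By exchangeability, $\mathbb E\phi_1/m$ is the probability that the first draw is never repeated. This equals

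$$\prod_{i=1}^{m-1}\Big(1-\frac{2\alpha/m+1}{\alpha+i}\Big)\ge(1-3/m)^m\ge\frac1{64}.$$

So $\tilde P^{\rm gt}$ places expected mass at least $1/640$ outside the support. Placing mass $x$ there costs at least $-\log(1-x)\ge x$ in KL divergence. The risk is therefore at least $1/640$.

The oracle has zero loss if $T_v\ge n$ for every token in the support, and its loss is always at most $\log m$. For these tokens, $\mathbb ET_v=2n$, $\tau\le2$ and $w\le4$. Lemma B.2(c) with $\theta=-1/32$ gives $\Pr(T_v<n)\le e^{-n/64}$. By (2), the oracle's risk is at most $me^{-n/64}\log m\le1/2000$. ∎

### D.4 Proof of Proposition 4.4

Let $g$ be the supremum, and let $U$ be the uniform distribution. Consider two experiments. In the first, $P=U$ and $\alpha=m$. In the second, $P\sim\mathrm{Dir}(1,\dots,1)$ and $\alpha=\infty$. The data have the same law in both.

In the first experiment the oracle has zero loss, so $\mathbb E\,\mathrm{KL}(U\|\tilde P)\le g$. In the second, the posterior mean $A_v=(T_v+1)/(2m)$ belongs to $\mathcal E_{\sigma_1}$. Averaging the gap over $P$ gives $\mathbb E\,\mathrm{KL}(A\|\tilde P)\le g$. By Pinsker's inequality, $\mathbb E\|A-U\|_1\le2\sqrt{2g}$.

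On the other hand, $\|A-U\|_1=\phi_0/m$, which has expectation $(m-1)/(2m-1)\ge1/3$. Hence $g\ge1/72$. ∎

### D.5 Proof of Corollary 4.5

The users are independent, so $\mathrm{FT}_u(P)$ is the conditional mean of $Q_u$ given all the data and the algorithm's randomness. The left side of the claim thus equals $\mathbb E\,\mathrm{KL}(\mathrm{FT}_u(P)\|\mathrm{FT}_u(\tilde P))$. By joint convexity, as in [17, Theorem 4.2], this is at most $\frac\alpha{\alpha+m}\mathbb E\,\mathrm{KL}(P\|\tilde P)$. Apply Corollary 4.1 and the inequality $\frac{\alpha}{(\alpha+m)N}\le\frac1{nm}$. ∎
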